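\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
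\numberwithin{equation}{section}

\title{\bf A Runge Phenomenon for Thresholded Projection Estimators in Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thresholded projection estimator of Cardot and Johannes is minimax under a link condition which, for the trigonometric basis, forces the regressor to be periodic. We ask what the estimator does when the regressor is a stationary process on the line, observed on $[0,1]$. For spectral densities with a monotone profile, the underlying Galerkin projections are uniformly bounded in $L^2$ if and only if the profile is doubling. For densities of order $\exp(-\lambda|x|^{2a})$ the projections diverge at every smooth slope whose periodic extension is not smooth, and we find the exact exponential rate for all $a>0$. If $a>1/2$, the rate at degree $m$ is $(2.2767\ldots)^m$, whatever the covariance. In the Gaussian model the estimator remains minimax in the doubling case. In the exponential case it is inconsistent, even if an oracle chooses the dimension and the threshold. Discarding the upper frequencies after the fit restores the minimax rate.
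\end{abstract}

\noindent{\it Keywords:} Galerkin method, Link condition, Stationary process, Doubling weight, Runge phenomenon, Optimal rate of convergence.

\section{Introduction}\label{sec:intro}

The regression of a real response $Y$ on a random curve $X$ is one of the basic problems of functional data analysis (\cite{RS}). In the functional linear model we observe $n$ independent copies $(Y_i,X_i)$ of a centered pair satisfying
\begin{equation}\label{model}
Y=\int_0^1\beta(t)X(t)\,dt+\sigma\epsilon,\qquad\sigma>0,
\end{equation}
and we wish to recover the slope $\beta\in L^2[0,1]$ and its derivatives. The slope solves $\Ex[YX]=\Gamma\beta$, where $\Gamma f=\Ex[\ip{f,X}X]$. Since the covariance operator $\Gamma$ is compact, the equation must be regularized. This can be done with empirical principal components (\cite{HH}), with a penalty (\cite{CKS}, \cite{YC}), or by projection on a fixed basis.

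We are concerned with the last method, in the form proposed by \cite{CJ}. Let $\cT_m$ be the space of trigonometric polynomials of degree at most $m$ and $\Pi_m$ the orthogonal projection onto it. Write $[\Gamma]_m$ and $[\widehat\Gamma]_m$ for the compressions to $\cT_m$ of $\Gamma$ and of its empirical version. The least squares estimator and its thresholded version are
\begin{equation}\label{est}
\widetilde\beta_m=[\widehat\Gamma]_m^{-1}\,\frac1n\sum_{i=1}^nY_i\,\Pi_mX_i,\qquad
\widehat\beta_{m,\gamma}=\widetilde\beta_m\,\mathbf 1\{\nm{[\widehat\Gamma]_m^{-1}}\le\gamma\}.
\end{equation}
Both are set to zero if $[\widehat\Gamma]_m$ is singular. Their target is the Galerkin solution
\begin{equation}\label{gal}
\beta^m=P_m\beta,\qquad P_m=[\Gamma]_m^{-1}\Pi_m\Gamma,
\end{equation}
which differs from $\Pi_m\beta$ when the omitted Fourier coefficients of $X$ are correlated with the retained ones. The size of this bias is governed by the operator norm $K_m=\nm{P_m}$ in $L^2[0,1]$.

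\cite{CJ} obtain consistency by assuming that $K_m$ is bounded. They obtain minimax rates, for finitely and infinitely smoothing $\Gamma$ alike, under a link condition between $\Gamma$ and the basis which implies this bound. The adaptive theory of \cite{CoJ12} and \cite{JS} rests on the same condition. It does not require the basis to diagonalize $\Gamma$. For the trigonometric basis, however, it implies $X(0)=X(1)$ (Proposition \ref{prop:link}). Other analyses of trigonometric estimators assume periodicity from the outset (\cite{CoJ10}, \cite{BR}, \cite{Sph}). None of these results applies to an Ornstein--Uhlenbeck, Mat\'ern or squared exponential process observed on an interval. Is the lack of periodicity a harmless boundary effect?

We show that the answer depends on the decay of the spectral density. If the decay is polynomial, or more generally doubling, then $K_m$ is bounded and the estimator is minimax. For every other monotone decay $K_m$ is unbounded. In the exponential case we determine $\log K_m$ up to a factor $1+o(1)$, and we prove that this worst case growth occurs at ordinary slopes, among them all non-constant algebraic polynomials. For example, suppose that $X$ is Gaussian with covariance $e^{-(t-t')^2}$ and that $\beta(t)=t^2(1-t)^2$. Then
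\[
\lim_{m\to\infty}\nm{\beta^m}^{1/m}=2.2767\ldots,
\]
and no rule for choosing $m$ and $\gamma$ makes $\widehat\beta_{m,\gamma}$ consistent.

It has been known since \cite{Sei} that projection methods for ill-posed equations can diverge. \cite{SpT} show that the divergence can be arbitrarily fast, and \cite{Kin} gives abstract convergence criteria. The operators in these counterexamples are constructed for the purpose. The closest concrete result we know is due to \cite{AHS}. They prove that fitting an algebraic polynomial to given Fourier coefficients is exponentially unstable, like the equispaced interpolation in Runge's example. Their problem is, formally, adjoint to the limit of ours in which the spectrum shrinks to a point. Their result bounds an operator norm from below, and gives neither the exact exponent nor divergence at a given function. Among our tools, the derivation of stability from a direct and an inverse inequality goes back to \cite{Nat}. The discretization of logarithmic potentials is standard in weighted approximation (\cite{ST}), and the use of mixtures of arcsine laws follows \cite{BuR}.

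Section \ref{sec:gen} characterizes stability and gives the optimal rates in the stable case. Section \ref{sec:exp} treats exponentially decreasing spectral densities: the rate of divergence, the inconsistency of the estimator, and a correction. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Stationary regressors, the general case}\label{sec:gen}

\subsection{Notations and assumptions.}
Operators are extended to complex valued functions. We write $f_k=\int_0^1f(t)e^{-2\pi ikt}dt$ for $k\in\Z$ and $\nm f_\Gamma^2=\ip{\Gamma f,f}$. Thus $P_m$ is the orthogonal projection onto $\cT_m$ for the norm $\nm\cdot_\Gamma$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $\operatorname{cov}(X(t),X(t'))=\int_\R e^{2\pi ix(t-t')}S(x)\,dx$, where $S$ is even and $w/d\le S\le d\,w$ for some $d\ge1$. The profile $w$ is even and integrable, it is non-increasing and left-continuous on $(0,\infty)$, and $w(0)=w(0+)=1$.
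\end{assumption}

The Fourier transform of a function on $[0,1]$ is entire, so $\Gamma$ is injective and $\beta$ is identified. We call $w$ \emph{doubling} if there is a constant $C_0$ with $w(x)\le C_0\,w(2x)$ for all $x$.

\paragraph{The risk.}
The statements on $P_m$ involve only the covariance. The statements on estimators are made in the \emph{Gaussian model}, where $X$ is Gaussian and $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. Let $\nm f_s^2=\sum_k(1+|k|)^{2s}|f_k|^2$ and let $\cW_p^\rho$ be the set of real $f$ with $\nm f_p^2\le\rho$. We fix $0\le s<p$ and $\rho>0$, and put
\[
\cR_n=\inf_{\breve\beta}\sup_{\beta\in\cW_p^\rho}\Ex\nm{\breve\beta-\beta}_s^2 .
\]
The infimum is over all estimators, which may depend on $S$. For integer $s$ this loss controls the first $s$ derivatives. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constant factors for large $n$ or $m$.

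\paragraph{Link condition.}
Let $(\psi_j)$ be the real trigonometric basis. The link condition of \cite{CJ} asks that $\nm{\Gamma f}^2$ be comparable to $\sum_j\upsilon_j^2|\ip{f,\psi_j}|^2$, uniformly in $f$, for a positive summable sequence $(\upsilon_j)$.

\begin{prop}\label{prop:link}
A mean square continuous process satisfying the link condition for the trigonometric basis has $X(0)=X(1)$ almost surely. In particular, the link condition never holds under Assumption \ref{ass}.
\end{prop}

\subsection{Stability.}

\begin{theo}\label{th:iff}
The following are equivalent:
\begin{itemize}
\item[(i)] $\nm{\beta^m-\beta}\to0$ for every $\beta\in L^2[0,1]$;
\item[(ii)] $\sup_mK_m<\infty$;
\item[(iii)] $w$ is doubling.
\end{itemize}
\end{theo}

\begin{rem}
Since $P_m-\Pi_m=[\Gamma]_m^{-1}\Pi_m\Gamma(I-\Pi_m)$, statement (ii) is the stability hypothesis in Proposition 2.1 of \cite{CJ}, for the $L^2$-risk and the spaces $\cT_m$. A doubling profile is bounded below by a negative power of $1+|x|$. The hypothesis therefore fails for every process in our class that has mean square derivatives of all orders.\hfill$\square$
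\end{rem}

\subsection{The lower and the upper bound.}

\begin{theo}\label{th:doubling}
Consider the Gaussian model with $w$ doubling. Let $m_*$ be the least integer $m\ge1$ with $m^{2p+1}\ge n\,w(m)$. Then
\[
\cR_n\gtrsim m_*^{-2(p-s)}\qquad\text{and}\qquad
\sup_{\beta\in\cW_p^\rho}\Ex\nm{\widehat\beta_{m_*,n}-\beta}_s^2\lesssim m_*^{-2(p-s)} .
\]
\end{theo}

\begin{rem}
The polynomial case $w(x)=(1+|x|)^{-2a}$, $a>1/2$, contains all Mat\'ern processes. The rate is then $n^{-(2p-2s)/(2p+2a+1)}$. The rate, the order of the dimension and the threshold $\gamma=n$ are those found by \cite{CJ} under the link condition.\hfill$\square$
\end{rem}

\section{Exponentially decreasing spectral densities}\label{sec:exp}

In this section
\begin{equation}\label{wexp}
w(x)=\exp(-\lambda|x|^{2a}),\qquad a>0,\ \lambda>0 .
\end{equation}
The squared exponential covariance corresponds to $a=1$. The covariance $1/(1+\kappa^2(t-t')^2)$ corresponds to $a=1/2$ and $\lambda=2\pi/\kappa$.

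\paragraph{The rate of divergence.}
We say that a real function $\beta$ has a \emph{boundary jump} if, for some $j\ge0$, the functions $\beta,\dots,\beta^{(j)}$ are absolutely continuous on $[0,1]$ and $\beta^{(j)}(0)\ne\beta^{(j)}(1)$. A function in $C^\infty[0,1]$ has a boundary jump unless its periodic extension is $C^\infty$. Every ellipsoid $\cW_p^\rho$ contains such slopes, for instance small multiples of $t^q(1-t)^q$ with an integer $q\ge p$.

\begin{theo}\label{th:rate}
Assume \eqref{wexp} and let $\beta$ have a boundary jump. As $m\to\infty$, both $\log K_m$ and $\log\nm{\beta^m}$ are equal to $(\Theta+o(1))\,m^{\min(2a,1)}$, where $\Theta>0$ is given as follows.
\begin{itemize}
\item[(i)] If $a<1/2$, then
\[
\Theta=\frac\lambda2\Bigl(1-\frac1\pi\int_0^\pi|\cos\theta|^{2a}d\theta\Bigr).
\]
\item[(ii)] If $a=1/2$, let $\kappa=2\pi/\lambda$ and let $\theta_\kappa\in(0,\frac{\pi}{2\kappa})$ solve $\tan(\kappa\theta)\tanh\theta=\kappa$. Then
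\[
\Theta=2\artanh\bigl(\sqrt{1+\kappa^2}\,\cos(\kappa\theta_\kappa)\bigr)-2\arsinh(1/\kappa).
\]
\item[(iii)] If $a>1/2$, let $\theta_0>0$ solve $\theta\tanh\theta=1$. Then
\[
e^\Theta=\sinh^2\theta_0=2.2767\ldots
\]
\end{itemize}
Statement (iii) remains true if $w(x)$ is only bounded above by \eqref{wexp} for large $|x|$.
\end{theo}

\begin{rem}
The constant in (iii) depends neither on $a$, nor on the correlation length, nor on the slope, and it also applies to band-limited regressors. The number $1/\sinh\theta_0=0.6627\ldots$ is the Laplace limit from Kepler's equation. Case (ii) joins the other two: its constant tends to that of (iii) as $\lambda\to\infty$ and is equivalent to $\frac\lambda2(1-\frac2\pi)$ as $\lambda\to0$.\hfill$\square$
\end{rem}

\begin{rem}
A common remedy for non-periodicity is the cosine basis $(\cos\pi kt)_{k\ge0}$. It does not help here. The operator $\Gamma$ commutes with the reflection $t\mapsto1-t$. Hence, if $\beta$ is symmetric about $1/2$, its Galerkin solution in the span of $\cos\pi kt$, $k\le m$, is $\beta^{\lfloor m/2\rfloor}$.\hfill$\square$
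\end{rem}

\paragraph{Inconsistency.}
The divergence comes from the bias, and the threshold can do no more than replace the estimate by zero. The next result covers every data-driven choice of the two parameters, and even choices that use $\beta$.

\begin{theo}\label{th:oracle}
Consider the Gaussian model with \eqref{wexp} and let $\beta$ have a boundary jump. Then, in probability as $n\to\infty$,
\[
\inf_{m\ge0,\ \gamma>0}\nm{\widehat\beta_{m,\gamma}-\beta}\ \longrightarrow\ \min\Bigl\{\nm\beta,\ \min_{m\ge0}\nm{\beta^m-\beta}\Bigr\}>0 .
\]
\end{theo}

\paragraph{A corrected estimator.}
The low frequencies of $\beta^m$ are in fact very accurate. We may therefore fit $m$ frequencies and report only the first $k$, the others serving as control variables. Two different dimensions are also used by \cite{HG}, in another way, to stabilize reconstruction from Fourier data. Put
\[
\ell_n=(\log n)^{1/(2a)}\quad\text{if }a\le1/2,\qquad \ell_n=\log n/\log\log n\quad\text{if }a>1/2 .
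\]

\begin{theo}\label{th:repair}
Consider the Gaussian model with \eqref{wexp}. Then $\cR_n\gtrsim\ell_n^{-2(p-s)}$. Moreover, there are $c_0,c_1\in(0,1)$, depending only on $w$ and $d$, such that for $m=\lfloor c_0\ell_n\rfloor$ and $k=\lfloor c_1m\rfloor$
\[
\sup_{\beta\in\cW_p^\rho}\Ex\nm{\Pi_k\widehat\beta_{m,n}-\beta}_s^2\lesssim\ell_n^{-2(p-s)} .
\]
\end{theo}

\begin{rem}
The corrected estimator does not depend on $p$, $s$ or $\rho$. Under the link condition the rate in the exponential case is $(\log n)^{-(p-s)/a}$. We find the same rate for $a\le1/2$ and a faster one, independent of $a$, for $a>1/2$. This agrees with the eigenvalue asymptotics of \cite{Wid} for convolution operators on an interval.\hfill$\square$
\end{rem}

\section{Concluding remarks and perspectives}\label{sec:concl}

Finitely and infinitely smoothing covariance operators can be treated together under a link condition. For stationary regressors on an interval they behave differently: the same estimator is optimal in the polynomial case and inconsistent in the exponential case.

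The exponent in Theorem \ref{th:rate}(i) can be written as $\frac1{2\pi}\int_0^\pi\log\{w(m\cos\theta)/w(m)\}\,d\theta$. We do not know whether this expression describes $\log K_m$ for profiles between the polynomial and the exponential scale, such as $\exp(-\log^2(1+|x|))$. It would then predict the loss of a finite number of derivatives. We have also left open the data-driven choice of the pair $(m,k)$ and the extension of the statistical results to non-Gaussian regressors.

\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Section \ref{sec:gen}}

We write $N=2m+1$ and $M=m+1/2$, and $\cP_r$ for the algebraic polynomials of degree at most $r$. The letters $c,C$ denote positive constants that do not depend on $m$, $n$ or $r$. We fix $x_0\in(0,1/2]$ with $w(x_0)\ge1/2$. For $f\in L^2[0,1]$ let
\begin{equation}\label{F}
Ff(z)=\int_0^1f(t)e^{-2\pi iz(t-1/2)}dt=\frac{\sin\pi z}{\pi}\,R_f(z),\qquad R_f(z)=\sum_{k\in\Z}\frac{f_k}{z-k}.
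\end{equation}
Then $\nm f^2=\int_\R|Ff|^2$ and $\nm f_\Gamma^2=\int_\R|Ff|^2S$. We set
\[
J_m=\sup_{\nm f\le1}\nm{f-P_mf}_\Gamma^2\in(0,d\,],\qquad W_{m,r}=\max_{0\le x\le m}w(x)(x/m)^{2r}.
\]
The residual $f-P_mf$ minimizes $\nm g_\Gamma$ among all $g$ with $g_k=f_k$ for $|k|>m$. In the definition of $J_m$ we may therefore assume $\Pi_mf=0$. Lemmas \ref{l:inv}--\ref{l:risk} are proved at the end of this subsection.

\begin{proof}[Proof of Proposition \ref{prop:link}]
The link condition gives $\sum_j|\ip{\Gamma f,\psi_j}|\le\nm f\sum_j\nm{\Gamma\psi_j}<\infty$. The function $\Gamma f$ is continuous on $[0,1]$ and has an absolutely convergent Fourier series, so $\Gamma f(0)=\Gamma f(1)$. As $f$ is arbitrary, $X(1)-X(0)$ is uncorrelated with every $X(t)$ and hence vanishes. Under Assumption \ref{ass} its variance is $4\int\sin^2(\pi x)S(x)dx>0$.
\end{proof}

\paragraph{Proof of the stability criterion.}
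\begin{proof}[Proof of Theorem \ref{th:iff}]
The equivalence of (i) and (ii) follows from the Banach--Steinhaus theorem and the density of $\bigcup_m\cT_m$.

Suppose that $w$ is doubling and fix $r\ge1$ with $4^r\ge C_0$. For $0<x\le m$, doubling $\lceil\log_2(2m/x)\rceil$ times gives $w(x)\le(4m/x)^{2r}w(2m)$. Hence
\begin{equation}\label{Wdoub}
W_{m,r}\le16^r\,w(M).
\end{equation}
Lemma \ref{l:mom} yields $J_m\lesssim w(M)$, and (ii) follows from Lemma \ref{l:inv}.

Suppose now that $w$ is not doubling. We choose the degree by an argument of P\'olya peak type. Let $A$ be the constant of Lemma \ref{l:mom} and let $r\ge1$. There is $y\ge r$ with $w(2y)\le(8A)^{-2r}w(y)$. This is trivial if $w$ vanishes somewhere, and otherwise holds because $w(x)/w(2x)$ is locally bounded but unbounded. Let $b$ maximize $w(x)x^{2r}$ on $[0,2y]$. For $2y\le x\le8Ay$ we have $w(x)x^{2r}\le w(y)y^{2r}$, so $b$ is also a maximizer on $[0,8Ay]$. Comparison with $x=x_0$ shows that $b\ge x_0/2$.

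Take $m=\lceil2A\max(b,r)\rceil\le8Ay$. Then $W_{m,r}=w(b)(b/m)^{2r}$, and Lemmas \ref{l:mom} and \ref{l:circle} give
\[
\log K_m\ge\frac b{16M}\log\frac{w(b)}{dJ_m}-C\ge\frac{rb}{8M}\log\frac m{Ab}-C .
\]
If $b\ge r$, the right side is at least $cr-C$. If $b<r$, it is at least $c\,b\log(2r/b)-C$. By concavity in $b$,
\[
b\log(2r/b)\ge\min\{(x_0/2)\log(4r/x_0),\ r\log2\}\qquad\text{for }x_0/2\le b\le r.
\]
Both bounds tend to infinity with $r$, so $(K_m)$ is unbounded.
\end{proof}

\paragraph{Proof of the lower and the upper bound.}
\begin{proof}[Proof of Theorem \ref{th:doubling}]
Let $m=m_*$. By minimality and doubling, $m\to\infty$ and $m^{2p+1}\asymp n\,w(M)$. In particular $m=o(n)$. The lower bound follows from \eqref{Wdoub} and Lemma \ref{l:risk}(i).

For the upper bound we use Lemma \ref{l:risk}(ii) with $k=m$. Lemma \ref{l:inv} gives $V\lesssim m/(n\,w(M))\asymp m^{-2p}$. With $f=\beta-\Pi_m\beta$ we have $\beta-\beta^m=f-P_mf$. By Theorem \ref{th:iff},
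\[
\nm{\beta-\beta^m}_s\le\nm f_s+(1+m)^sK_m\nm f\lesssim m^{s-p}.\qedhere
\]
\end{proof}

\paragraph{Technical assertions.}

\begin{lem}\label{l:inv}
If $w(M)>0$, then $\nm{[\Gamma]_m^{-1}}\le2d/w(M)$ and $K_m\le\sqrt2\,\bigl(1+\sqrt{dJ_m/w(M)}\,\bigr)$.
\end{lem}
\begin{proof}
Let $\phi\in\cT_m$ with $\nm\phi=1$. For $|\theta|\le1/2$ put $\phi^\theta(t)=\phi(t)e^{-2\pi i\theta(t-1/2)}$. Since $\re\ip{\phi^\theta,\phi}\ge\cos\pi\theta$,
\[
\sum_{|j|\le m}|F\phi(j+\theta)|^2=\nm{\Pi_m\phi^\theta}^2\ge|\ip{\phi^\theta,\phi}|^2\ge\cos^2\pi\theta .
\]
Integration in $\theta$ gives $\int_{-M}^M|F\phi|^2\ge1/2$, and the first claim follows. For the second, let $\nm f=1$ and $g=f-P_mf$. Then
\[
\nm{P_mf}/\sqrt2\le\nm{Ff-Fg}_{L^2(-M,M)}\le1+\bigl(d\nm g_\Gamma^2/w(M)\bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{l:mom}
Let $r$ be an integer with $1\le r\le m/2$. If
\begin{equation}\label{mom}
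g_k=0\ \text{ for }|k|\le m/2\qquad\text{and}\qquad\sum_{k\ne0}g_kk^{-l}=0\ \text{ for }l=1,\dots,r,
\end{equation}
then $\nm g_\Gamma^2\le2d\,4^rW_{m,r}\nm g^2$. Moreover, $J_m\le d\,A^{2r}W_{m,r}$ with an absolute constant $A\ge2$.
\end{lem}
\begin{proof}
We have $((z/k)^r-1)/(z-k)=\sum_{l=1}^rz^{l-1}k^{-l}$. So \eqref{mom} implies $Fg(x)=(2x/m)^rFh(x)$, where $h_k=(m/(2k))^rg_k$ and $\nm h\le\nm g$. We use this identity for $|x|\le m$, and the bound $w(x)\le w(m)\le W_{m,r}$ for $|x|>m$. This proves the first claim.

Let $\Delta=\lfloor m/(2r)\rfloor\ge m/(4r)$. The $\Delta$ progressions $\{m-i-l\Delta:0\le l<r\}$, $0\le i<\Delta$, are disjoint subsets of $(m/2,m]$. As $j$ runs through one of them, the points $m/j$ lie in $[1,2)$ with gaps at least $1/(4r)$. On $[-1,1]$, the moduli of the Lagrange basis polynomials for these points have sum at most
\[
\sum_{l=0}^{r-1}\frac{(12r)^{r-1}}{l!\,(r-1-l)!}=\frac{(24r)^{r-1}}{(r-1)!}\le(24e)^{r-1}.
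\]
Summing over the progressions, we get for $q\in\cP_{r-1}$
\[
|q|_*^2:=\sum_{m/2<j\le m}\Bigl|\frac mj\,q\Bigl(\frac mj\Bigr)\Bigr|^2\ge\frac m{4r}(24e)^{2-2r}\max_{[-1,1]}|q|^2 .
\]
Now let $\nm f=1$ and $\Pi_mf=0$. Since $\sum_{|k|>m}(m/k)^2\le2m$, the functional $q\mapsto\sum_{|k|>m}f_k\frac mkq(\frac mk)$ has norm at most $\sqrt{8r}\,(24e)^{r-1}$ with respect to $|\cdot|_*$. Hence it equals $q\mapsto\sum_{m/2<j\le m}\phi_j\frac mjq(\frac mj)$ for some $\phi$ with frequencies in $(m/2,m]$ and $\nm\phi\le\sqrt{8r}\,(24e)^{r-1}$. The function $g=f-\phi$ satisfies \eqref{mom}, and $\nm{f-P_mf}_\Gamma\le\nm g_\Gamma$. The second claim now follows from the first.
\end{proof}

\begin{lem}\label{l:contour}
Let $g\in L^2[0,1]$, and let $v$ be a measurable function on $\R$ lying between two positive constants. If $z=x+iy$ with $y\ne0$ and $\dist(z,\Z)\ge1/2$, then
\begin{equation}\label{jensen}
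|R_g(z)|^2\le\frac C{|y|}\exp\Bigl(-\int\log v\,d\varpi_z\Bigr)\int_\R|Fg|^2v,\qquad\varpi_z(dt)=\frac{|y|\,dt}{\pi|z-t|^2},
\end{equation}
with $C$ absolute. Let $\cC$ be a circle or a rectangle avoiding $\Z$, and let $\Psi$ be analytic on and outside $\cC$ with $\Psi(\infty)=0$. Then
\begin{equation}\label{cauchy}
\sum_{k\text{ outside }\cC}g_k\Psi(k)=-\frac1{2\pi i}\oint_\cC R_g(z)\Psi(z)\,dz .
\end{equation}
\end{lem}
\begin{proof}
The function $e^{\pm i\pi z}Fg(z)$ is entire, and bounded on $\pm y\ge0$. Hence $\log(e^{-2\pi|y|}|Fg(z)|^2)\le\int\log|Fg|^2d\varpi_z$. Write $|Fg|^2=(|Fg|^2v)/v$, apply Jensen's inequality to the first factor, and bound the density of $\varpi_z$ by $1/(\pi|y|)$. Since $|\sin\pi z|\ge ce^{\pi|y|}$ when $\dist(z,\Z)\ge1/2$, this gives \eqref{jensen}. The series for $R_g$ converges uniformly on $\cC$, and \eqref{cauchy} is Cauchy's formula for the exterior domain applied to each term.
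\end{proof}

\begin{lem}\label{l:circle}
If $0<b\le M/2$, then $K_m\ge c\,\{w(b)/(dJ_m)\}^{b/(16M)}$ with $c$ absolute.
\end{lem}
\begin{proof}
As $K_m\ge1$, we may assume that $w(b)/(dJ_m)=e^{8\tau M/b}$ with $\tau\ge0$. Let $\Psi(z)=(M/z)^2\exp(-\tau M^2/z^2)$. Define $f$ by $f_k=\Psi(k)$ for $|k|>m$ and $f_k=0$ otherwise, and let $g=f-P_mf$. The terms with $k\ge M\sqrt{1+\tau}$ show that $\nm f^2\ge cM(1+\tau)^{-3/2}$.

Take $v=e^{8\tau M/b}$ on $[-b,b]$ and $v=1$ elsewhere. Then $\int|Fg|^2v\le\nm f^2+\nm g^2\le5K_m^2\nm f^2$. For $z=Me^{i\theta}$ we have $|\Psi(z)|^2=\exp(-2\tau+4\tau\sin^2\theta)$ and
\[
\varpi_z([-b,b])=\frac1\pi\arctan\frac{2bM|\sin\theta|}{M^2-b^2}\ge\frac b{2M}|\sin\theta| .
\]
So \eqref{jensen} gives $|R_g\Psi|\le C(M|\sin\theta|)^{-1/2}e^{-\tau}K_m\nm f$ on the circle $|z|=M$. By \eqref{cauchy}, $\nm f^2\le C\sqrt M\,e^{-\tau}K_m\nm f$. Therefore $K_m\ge ce^\tau(1+\tau)^{-3/4}\ge c'e^{\tau/2}$.
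\end{proof}

\begin{lem}\label{l:risk}
Consider the Gaussian model.
\begin{itemize}
\item[(i)] If $1\le r\le m/2$ and $n\,4^rW_{m,r}\le C_1m^{2p+1}$, then $\cR_n\ge c\,m^{-2(p-s)}$, where $c$ depends only on $C_1,d,\sigma,\rho,p,s$.
\item[(ii)] If $1\le k\le m$ and $n\ge2N+2$, put $V=N\nm{[\Gamma]_m^{-1}}/n$. Then, uniformly in $\beta\in\cW_p^\rho$,
\[
\Ex\nm{\Pi_k\widehat\beta_{m,n}-\beta}_s^2\le C\bigl(k^{2s}V+\nm{\Pi_k\beta^m-\beta}_s^2\bigr).
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) The real functions with frequencies in $m/2<|k|\le m$ form a space of dimension at least $m$. On this space each sum in \eqref{mom} is either real or purely imaginary, so \eqref{mom} imposes $r$ real constraints. Choose orthonormal $\phi^1,\dots,\phi^{\lceil m/2\rceil}$ satisfying them, and let $\beta^\theta=\delta m^{-p-1/2}\sum_i\theta_i\phi^i$ with $\theta_i=\pm1$. For a small constant $\delta$ all $\beta^\theta$ belong to $\cW_p^\rho$. By Lemma \ref{l:mom}, changing the sign of $\theta_i$ gives Kullback--Leibler divergence
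\[
2n\sigma^{-2}\delta^2m^{-2p-1}\nm{\phi^i}_\Gamma^2\le4dC_1\delta^2/\sigma^2 .
\]
Furthermore $\nm f_s^2\ge(m/2)^{2s}\sum_i|\ip{f,\phi^i}|^2$ for all $f$. By Assouad's lemma (\cite{Tsy}, Theorem 2.12), when the divergences between neighbours are bounded, every estimator of $\theta$ has maximal expected Hamming loss at least a fixed fraction of the dimension. Hence $\cR_n\ge c\,m^{2s}\cdot m\cdot m^{-2p-1}$.

(ii) The variable $Y-\ip{\beta^m,X}$ is Gaussian and independent of $\Pi_mX$. Its variance is $\sigma_m^2=\sigma^2+\nm{\beta-\beta^m}_\Gamma^2\le\sigma^2+d\nm\beta^2$. Consequently, for $N\le n$ and conditionally on $(\Pi_mX_i)_{i\le n}$,
\begin{equation}\label{cond}
\widetilde\beta_m\sim\mathcal N\bigl(\beta^m,\ n^{-1}\sigma_m^2[\widehat\Gamma]_m^{-1}\bigr).
\end{equation}
The mean of the inverse Wishart law is $\Ex[\widehat\Gamma]_m^{-1}=\frac n{n-N-1}[\Gamma]_m^{-1}$. Thus $\Ex\nm{\widetilde\beta_m-\beta^m}^2\le2\sigma_m^2V$, and Markov's inequality for the trace gives $P(\nm{[\widehat\Gamma]_m^{-1}}>n)\le2V$. On this event the loss is at most $\rho$. Off it, the loss is at most $2(1+k)^{2s}\nm{\widetilde\beta_m-\beta^m}^2+2\nm{\Pi_k\beta^m-\beta}_s^2$.
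\end{proof}

\subsection{Proofs of Section \ref{sec:exp}}

Let $D(z)=\prod_{|j|\le m}(z-j)$. The map $\phi\mapsto DR_\phi$ is a bijection from $\cT_m$ onto $\cP_{N-1}$, and $|D'(j)|=(m+j)!\,(m-j)!\ge(m!)^2$ for $|j|\le m$. Let $\zeta(z)=z-\sqrt{z^2-1}$ be the conformal map from the complement of $[-1,1]$ in the Riemann sphere onto the unit disc. Let $\omega_t$ be the arcsine law on $[-t,t]$. Lemmas \ref{l:pot}--\ref{l:crude} are proved at the end of this subsection.

Suppose that $\beta$ has a boundary jump. Integration by parts and the Riemann--Lebesgue lemma give an integer $l\ge1$ and a number $\beta_*\ne0$ with $k^l\beta_k\to\beta_*$ as $|k|\to\infty$. The number $\beta_*$ is real for even $l$ and purely imaginary for odd $l$. For large $m$ we have $\re(k^l\beta_k/\beta_*)\ge1/2$ whenever $|k|>m$. Hence, for real square summable $(c_k)$,
\begin{equation}\label{sign}
\Bigl|\sum_{|k|>m}\beta_kc_k\Bigr|\ge\tfrac12|\beta_*|\,m^{-2l}\,|c_{m^2}|\qquad\text{if $k^lc_k$ does not change sign.}
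\end{equation}

\paragraph{The rate of divergence.}
Since $\nm{\beta^m}\le K_m\nm\beta$, it suffices in each case to bound $K_m$ from above and $\nm{\beta-\beta^m}$ from below.

\begin{proof}[Proof of Theorem \ref{th:rate}(i)]
Put $L=\lambda M^{2a}$, so that $\log m=o(L)$ and $L=o(m)$. For $0<\tau\le1$ let $\chi_\tau(t)=\min(|t|^{2a},\tau)$ and $\mu_\tau=\int\chi_\tau\,d\omega_1$. We must show that the exponent is $(1-\mu_1)L/2+o(L)$.

\emph{Upper bound.} Take $\vartheta$ and $H$ from Lemma \ref{l:harm} with $\chi=\chi_1$ and $\eta>0$. For large $m$, the function $1+\frac L{2M}\vartheta'(x/M)$ is the density of a positive measure of mass $N$ on $[-M,M]$. Integration by parts shows that its potential in Lemma \ref{l:pot} is $U(z)=\frac L2\re H(z/M)$. We have $w(x)\le e^{-L\chi_1(x/M)}$, and $\re H$ is uniformly continuous. So \eqref{jack} gives $\log J_m\le(-\mu_1+2\eta+o(1))L$. As $\eta$ is arbitrary,
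\begin{equation}\label{Jsharp}
J_m\le e^{-\mu_1L+o(L)} .
\end{equation}
Lemma \ref{l:inv} now yields $\log K_m\le(1-\mu_1)L/2+o(L)$.

\emph{Lower bound.} Fix $\tau<1$ and $0<\eta<\mu_1-\mu_\tau$, and take $H$ from Lemma \ref{l:harm} with $\chi=\chi_\tau$. Let $g=\beta-\beta^m$ and
\[
v(x)=e^{-L\chi_\tau(x/M)}=\max(w(x),e^{-\tau L}),\qquad\Psi(z)=z^{-l}e^{-LH(z/M)/2}.
\]
Let $\cC$ be the rectangle with corners $\pm(M+1)\pm i$. We have $|\log v(t)-\log v(x)|\le\lambda|t-x|^{2a}$ with $2a<1$. Hence $-\int\log v\,d\varpi_z\le L\chi_\tau(x/M)+C$ for $z=x+iy\in\cC$. On $\cC$ we also have $\log|\Psi(z)|^2\le-L\chi_\tau(x/M)+(\mu_\tau+\eta+o(1))L$. Thus \eqref{jensen} gives
\[
|R_g\Psi|^2\le|y|^{-1}e^{(\mu_\tau+\eta+o(1))L}\bigl(J_m+e^{-\tau L}\nm g^2\bigr)\qquad\text{on }\cC .
\]
For $k$ outside $\cC$ we have $g_k=\beta_k$ and $k^l\Psi(k)>0$. Moreover $\Psi(m^2)\ge cm^{-2l}$, because $H(m^2/M)=O(1/m)$. From \eqref{cauchy}, \eqref{sign} and \eqref{Jsharp} we obtain
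\[
m^{-C}\le e^{(\mu_\tau+\eta+o(1))L}\bigl(e^{-\mu_1L}+e^{-\tau L}\nm g^2\bigr).
\]
The first term on the right is negligible by the choice of $\eta$. Therefore $\log\nm g^2\ge(\tau-\mu_1)L$ for large $m$, and we let $\tau\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(ii)]
\emph{The potential.} Let $b=\kappa/\sqrt{1+\kappa^2}$ and $b'=\sqrt{1-b^2}=b/\kappa$. Put $h(t)=\lambda/\pi=2/\kappa$ on $(0,b)$ and $h(t)=-2t/\sqrt{1-t^2}$ on $(b,1)$, so that $\int_0^1h=0$. Define
\[
\varsigma=\int_0^1\omega_t\,h(t)\,dt,\qquad u(z)=\int\log|z-x|\,\varsigma(dx).
\]
Lebesgue measure on $[-1,1]$ equals $\int_0^1\omega_t\,2t(1-t^2)^{-1/2}dt$. Adding it to $\varsigma$ therefore gives a positive measure $\nu_0$ of mass $2$ on $[-b,b]$. The density of $\varsigma$ is bounded apart from a logarithmic singularity at zero. Hence $u$ is continuous on the sphere, and $u(\infty)=0$.

For real $x$, the integral $\int\log|x-\cdot|\,d\omega_t$ equals $\log(t/2)$ if $|x|\le t$, and $\log(t/2)+\arcosh(|x|/t)$ otherwise. Thus $u(0)=\int_0^1h(t)\log t\,dt=-2\arsinh(1/\kappa)$. Since $\int_0^x\arcosh(x/t)dt=\pi x/2$ and $h\le\lambda/\pi$,
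\begin{equation}\label{equil}
u(x)\le u(0)+\lambda|x|/2\quad\text{on }\R,\qquad\text{with equality on }[-b,b].
\end{equation}
For $|x|\ge1$ we have $u(x)=\int_0^1h(t)\log(|x|+\sqrt{x^2-t^2})\,dt\ge0$, because the logarithm decreases in $t$, while $h$ has integral zero and changes sign once, from positive to negative. For $b<x<1$ write $\sqrt{x^2-b^2}=b'\tanh\theta$. Then
\[
u'(x)=\int_0^x\frac{h(t)\,dt}{\sqrt{x^2-t^2}}=\frac2\kappa\arcsin\frac bx-2\theta,\qquad
u(x)-xu'(x)=u(0)+2\artanh\frac{\sqrt{x^2-b^2}}{b'x}.
\]
The second identity holds at $x=b$, and both of its sides have derivative $2b'(1-x^2)^{-1}(x^2-b^2)^{-1/2}$. On $(b,1)$ the function $u'$ decreases from $\lambda/2$ to $-\infty$. At its zero $x_*$ we have $b/x_*=\sin\kappa\theta$ with $\kappa\theta<\pi/2$, which means $\theta=\theta_\kappa$. Consequently
\[
\max_{[-1,1]}u=u(x_*)=\Theta>u(1)\ge0 .
\]

\emph{Upper bound.} Apply Lemma \ref{l:pot} to $M$ times the image of $\nu_0$ under $x\mapsto Mx$. Then $B=bM$ and $U(z)=Mu(z/M)$. Let $\Phi$ be the resulting rational function. By \eqref{jack} and the properties of $u$ just proved, $J_m\le e^{2Mu(0)+o(m)}$.

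Let $\nm f\le1$ and $g=f-P_mf$. Lemma \ref{l:inv} gives $K_m\le Ce^{\lambda M/2}$. Take $v=\max(w,e^{-\Lambda M})$, with a constant $\Lambda$ so large that $\int|Fg|^2v\le e^{2Mu(0)+o(m)}$. For $|y|\le1$ we have $-\int\log v\,d\varpi_z\le\lambda|x|+O(\log m)$. By \eqref{jensen},
\begin{equation}\label{strip}
|R_g(z)|\le|y|^{-1/2}\exp\{Mu(0)+\lambda|x|/2+o(m)\}\qquad\text{if }0<|y|\le1,\ \dist(z,\Z)\ge\tfrac12 .
\end{equation}
Let $B'$ be the half-integer in $[B+1,B+2)$, and let $\cC$ be the rectangle with corners $\pm B'\pm i$. For $|j|<B'$, integrating \eqref{strip} over $|z-j|=1/2$ and using \eqref{equil} gives $|g_j|\le e^{m\Theta+o(m)}$. From \eqref{strip}, \eqref{equil} and Lemma \ref{l:pot} we also get
\begin{equation}\label{ratio}
|R_g/\Phi|\le|y|^{-1/2}e^{o(m)}\qquad\text{on }\cC .
\end{equation}
For $B'<|j|\le m$ apply \eqref{cauchy} with $\Psi(z)=1/\{(z-j)\Phi(z)\}$. This function equals $1/\Res_j\Phi$ at $j$ and vanishes at the other integers $k$ with $B'<|k|\le m$. For $|k|>m$ it satisfies $|\Psi(k)|\le m^C/|k-j|$, since $U(k)\ge0$. Hence $|g_j|\le e^{o(m)}|\Res_j\Phi|\le e^{m\Theta+o(m)}$. These estimates are uniform in $f$ and $j$, so $K_m\le e^{m\Theta+o(m)}$.

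\emph{Lower bound.} We may assume $\nm\beta=1$. Let $g=\beta-\beta^m$, fix $0<\delta<1-x_*$, and let $I$ be the set of integers in $[x_*M,(x_*+\delta)M]$. With $\xi(z)=\zeta(z/B)$ define
\[
\cB(z)=\prod_{j\in I}\frac{\xi(j)-\xi(z)}{1-\xi(j)\xi(z)},\qquad\Psi(z)=\frac{z^{-l}}{\Phi(z)\cB(z)} .
\]
The zeros of $\cB$ are simple and are cancelled by those of $1/\Phi$, so $\Psi$ is analytic on and outside $\cC$. We have $0<\xi(j)\le\zeta(x_*/b)<1$ for $j\in I$, and $|\xi|\to1$ uniformly on $\cC$. Therefore $|\cB|\ge e^{-o(m)}$ on $\cC$, and \eqref{cauchy} and \eqref{ratio} give
\[
\Bigl|\sum_{j\in I}g_j\Psi(j)+\sum_{|k|>m}\beta_k\Psi(k)\Bigr|\le e^{o(m)} .
\]
For $|k|>m$ both $\Phi(k)$ and $\cB(k)$ are positive. Furthermore $\Phi(m^2)\le C$ and $\cB(m^2)\le\zeta(x_*/b)^{|I|}$. By \eqref{sign} the second sum grows exponentially, so the first has modulus at least one for large $m$.

For $j,j'\in I$ we have $|\xi'(j)|\ge c/m$ and $|\xi(j)-\xi(j')|\ge c|j-j'|/m$. It follows that
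\[
|\cB'(j)|\ge(c/m)^{|I|}\,2^{-|I|}(|I|-1)!\ge e^{-o(m)}(c'\delta)^{|I|},
\]
with $c'$ independent of $\delta$. Since $|\Psi(j)|\le1/|\cB'(j)\Res_j\Phi|$, we conclude that
\[
\liminf_{m\to\infty}m^{-1}\log\nm g\ge u(x_*+\delta)+\delta\log(c'\delta).
\]
It remains to let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(iii)]
\emph{Truncation of the spectrum.} Let $b=m^\alpha$ with $1/(2a)<\alpha<1$. Let $\Gamma'$ and $P_m'$ correspond to the spectral density $S\mathbf 1_{[-b,b]}$. Then $\nm{\Gamma-\Gamma'}\le d\,w(b)$ and
\[
P_m-P_m'=[\Gamma]_m^{-1}\Pi_m(\Gamma-\Gamma')(I-P_m').
\]
By Lemma \ref{l:crude}, both $\nm{[\Gamma]_m^{-1}}$ and $\nm{P_m'}$ are at most $e^{Cm\log m}$. Since $2a\alpha>1$, for large $m$
\begin{equation}\label{trunc}
\nm{P_m-P_m'}\le e^{Cm\log m}\,w(b)\le e^{-m}.
\end{equation}
It suffices to study $P_m'$. By \eqref{F}, its matrix in the basis $(e^{2\pi ikt})_{k\in\Z}$ is real and commutes with the map $k\mapsto-k$.

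\emph{An interpolation formula.} Let $f$ have real Fourier coefficients, and put $g=f-P_m'f$ and $G=DR_g$. The function $G$ is analytic in $|z|<m+1$ and real on the real axis. The definition of $P_m'$ says that
\[
\int_{-b}^bG(x)q(x)\Bigl(\frac{\sin\pi x}{D(x)}\Bigr)^2S(x)\,dx=0\qquad\text{for all }q\in\cP_{N-1}.
\]
Unless $g=0$, it follows that $G$ changes sign at least $N$ times in $(-b,b)$. Otherwise some $q\ne0$ in $\cP_{N-1}$ would make $Gq\ge0$ there.

Let $Q$ be a monic polynomial whose roots are $N$ or more distinct zeros of $G$ in $(-b,b)$. The Lagrange interpolant of $G$ at these roots is zero. Up to an element of $\cP_{N-1}$, the function $G$ is the locally uniformly convergent series $\sum_{|k|>m}f_kD(z)/(z-k)$. The interpolation remainder vanishes on $\cP_{N-1}$, and for $D(z)/(z-k)$ it equals $D(k)Q(z)/\{Q(k)(z-k)\}$. Since $G(j)=D'(j)g_j$, we obtain
\begin{equation}\label{interp}
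g_j=\frac{Q(j)}{D'(j)}\sum_{|k|>m}f_kc_k,\qquad c_k=\frac{D(k)}{Q(k)(j-k)},\qquad|j|\le m .
\end{equation}

\emph{Upper bound.} Take $\deg Q=N$. Then $|D(k)/Q(k)|\le(1-b/m)^{-N}=e^{o(m)}$ for $|k|>m$, and so
\begin{equation}\label{gj}
|g_j|\le e^{o(m)}\,\nm f\,\frac{(|j|+b)^{2m}}{(m+j)!\,(m-j)!}.
\end{equation}
This extends to all $f$ by separating the real and imaginary parts of the coefficients. By Stirling's formula, the $m$-th root of the last fraction is $\varphi(|j|/m)+o(1)$ uniformly in $j$, where
\[
\varphi(x)=\frac{e^2x^2}{(1+x)^{1+x}(1-x)^{1-x}},\qquad0\le x\le1 .
\]
We have $(\log\varphi)'(x)=2/x-2\artanh x$. So $\varphi$ is maximal at $x_*=\tanh\theta_0$, where it equals $x_*^2/(1-x_*^2)=\sinh^2\theta_0$. This bounds $K_m$ as required.

\emph{Lower bound.} Let $j=\lfloor x_*m\rfloor$. If $l$ is odd, take $f_k=\im\beta_k$ and $\deg Q=N$. Then $c_k$ has the sign of $-k$. If $l$ is even, take $f_k=\re\beta_k=f_{-k}$. Then $G$ is even, so it has an even number of sign changes in $(-b,b)$. As $N$ is odd, we may take $\deg Q=N+1$, and then all $c_k$ are negative.

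In both cases $k^lf_k$ has a non-zero limit, so \eqref{sign} applies to $f$. Also $|c_{m^2}|\ge cm^{-4}$. Thus \eqref{interp} gives
\[
\nm{\beta-P_m'\beta}\ge|g_j|\ge m^{-C}\frac{(j-b)^{2m}}{(m+j)!\,(m-j)!}=(\varphi(x_*)+o(1))^m.\qedhere
\]
\end{proof}

\paragraph{Inconsistency.}
\begin{proof}[Proof of Theorem \ref{th:oracle}]
By Theorem \ref{th:rate}, the numbers $1/\nm{\beta^m}$ are summable from some index on. In particular the minimum over $m$ in the statement is attained. It is positive because $\beta$ is not a trigonometric polynomial.

The infimum in the statement equals $\min\{\nm\beta,\min_{m:N\le n}\nm{\widetilde\beta_m-\beta}\}$. Suppose that $N\le n$ and $\nm{\beta^m}\ge4\nm\beta$. By \eqref{cond}, the variable $\ip{\widetilde\beta_m,\beta^m}/\nm{\beta^m}$ is conditionally Gaussian with mean $\nm{\beta^m}$. At distance $t$ from its mean, any Gaussian density is at most $1/t$. Hence
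\[
P\bigl(\nm{\widetilde\beta_m-\beta}\le\nm\beta\bigr)\le P\bigl(\nm{\widetilde\beta_m}\le2\nm\beta\bigr)\le8\nm\beta/\nm{\beta^m}.
\]
For large $m_0$, the indices $m>m_0$ therefore affect the infimum with probability at most $8\nm\beta\sum_{m>m_0}\nm{\beta^m}^{-1}$. This bound does not depend on $n$ and tends to zero as $m_0\to\infty$. For each $m\le m_0$ we have $\widetilde\beta_m\to\beta^m$ by the law of large numbers, and the result follows.
\end{proof}

\paragraph{The corrected estimator.}
\begin{proof}[Proof of Theorem \ref{th:repair}]
Maximizing $w(x)x^{2r}$ over $x>0$ gives $A^{2r}W_{m,r}\le(Cr/m^{2a})^{r/a}$. Choose $r=\lfloor\delta m^{2a}\rfloor$ with a small $\delta>0$ if $a\le1/2$, and $r=\lfloor m/2\rfloor$ if $a>1/2$. For large $m$ we get
\begin{equation}\label{Wexp}
A^{2r}W_{m,r}\le e^{-cm^{2a}}\quad(a\le1/2),\qquad A^{2r}W_{m,r}\le e^{-cm\log m}\quad(a>1/2).
\end{equation}
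If $m=\lceil C\ell_n\rceil$ with $C$ large, these bounds are at most $1/n$. Lemma \ref{l:risk}(i) then gives the lower bound.

For the upper bound let $g=\beta-\beta^m$. We claim that, for $c_1$ small enough,
\begin{equation}\label{low}
\max_{|j|\le k}|g_j|\le C\nm\beta\exp(-cm^{\min(2a,1)}).
\end{equation}
If $a>1/2$, take $c_1=1/3$. For $|j|\le k$ the fraction in \eqref{gj} is at most $(e/3+o(1))^{2m}$, and \eqref{low} follows from \eqref{trunc}.

If $a\le1/2$, use \eqref{jensen} on the circle $|z-j|=1/2$, with $v=1$ on $[-2k,2k]$ and $v=e^{-m}K_m^{-2}$ elsewhere. The complement of $[-2k,2k]$ has $\varpi_z$-measure $O(1/m)$, and $\log K_m=O(m)$. So the exponential factor in \eqref{jensen} is bounded, and integration over the circle gives
\[
|g_j|^2\le C\nm\beta^2\{J_m/w(2k)+e^{-m}\}.
\]
By Lemma \ref{l:mom} and \eqref{Wexp}, this implies \eqref{low} for small $c_1$.

From \eqref{low} we get $\nm{\Pi_k\beta^m-\beta}_s^2=\nm{\Pi_kg}_s^2+\nm{\beta-\Pi_k\beta}_s^2\lesssim k^{-2(p-s)}$ uniformly on $\cW_p^\rho$. For small $c_0$ we have $V\lesssim n^{-1/2}$, by Lemma \ref{l:inv} if $a\le1/2$ and by Lemma \ref{l:crude} if $a>1/2$. Lemma \ref{l:risk}(ii) completes the proof.
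\end{proof}

\paragraph{Technical assertions.}

\begin{lem}\label{l:pot}
Let $m\ge2$, and let $\nu$ be an absolutely continuous positive measure of mass $N$ on $[-B,B]$, where $B\le M$. Put
\[
U(z)=\int\log|z-x|\,\nu(dx)-\int_{-M}^M\log|z-x|\,dx .
\]
There is a monic polynomial $Q$ of degree $N$, with all roots in $[-B,B]$, such that $\Phi=Q/D$ satisfies
\begin{align*}
&\log|\Phi(z)|=U(z)+O(\log m)&&\text{if }\dist\bigl(z,[-B,B]\cup\{-m,\dots,m\}\bigr)\ge1/2,\\
&\log|\Res_j\Phi|=U(j)+O(\log m)&&\text{if }B+1/2\le|j|\le m,
\end{align*}
with absolute constants. Moreover,
\begin{equation}\label{jack}
J_m\le m^C\,\sup_{x\in\R}w(x)e^{2U(x+i)}\,\sup_{|k|>m}e^{-2U(k)} .
\end{equation}
\end{lem}
\begin{proof}
Place the roots where the distribution function of $\nu$ takes the values $\frac12,\frac32,\dots,N-\frac12$. Their counting function differs from the distribution function by at most $1/2$, and the two agree outside $[-B,B]$. Integration by parts gives
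\[
\Bigl|\log|Q(z)|-\int\log|z-x|\,\nu(dx)\Bigr|\le\frac12\int_{-B}^B\frac{dx}{|z-x|}=O(\log m)
\]
when $\dist(z,[-B,B])\ge1/2$. For $|z-j|\ge1/2$ we have $\int_{j-1/2}^{j+1/2}\log|z-x|dx=\log|z-j|+O(|z-j|^{-2})$. Summing over $j$ approximates $\log|D(z)|$ and $\log|D'(j)|$ by the corresponding integrals over $[-M,M]$ with bounded error. This proves the first two claims.

Write $\Phi(z)=1+\sum_{|j|\le m}\Res_j\Phi/(z-j)$. Given $f$ with $\Pi_mf=0$, let $h_k=f_k/\Phi(k)$ for $|k|>m$ and $h_k=0$ otherwise. Partial fractions give
\[
\Phi(z)R_h(z)=R_f(z)+\sum_{|j|\le m}\frac{R_h(j)\Res_j\Phi}{z-j}.
\]
So $\Phi\,Fh=Fg$ for some $g\in f+\cT_m$. Let $\varrho(x)=\min(1,\dist(x,\{-m,\dots,m\}))$. Since the roots of $Q$ are real, for real $x$
\[
|\Phi(x)|\le|\Phi(x+i)|\prod_{|j|\le m}\bigl(1+(x-j)^{-2}\bigr)^{1/2}\le C|\Phi(x+i)|/\varrho(x).
\]
The function $Fh$ vanishes at $-m,\dots,m$, and $|(Fh)'|\le\pi\nm h$ on $\R$. Hence $\int|Fh|^2\varrho^{-2}\le Cm\nm h^2$, and
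\[
\nm{f-P_mf}_\Gamma^2\le\nm g_\Gamma^2\le Cm\,\nm f^2\sup_xw(x)|\Phi(x+i)|^2\sup_{|k|>m}|\Phi(k)|^{-2}.
\]
Together with the first claim this gives \eqref{jack}.
\end{proof}

\begin{lem}\label{l:harm}
Let $\chi$ be even and continuous on $\R$, non-decreasing on $[0,1]$ and constant on $[1,\infty)$. Let $\mu=\int\chi\,d\omega_1$ and $\eta>0$. There is a real $\vartheta\in C^1(\R)$, supported in $[-1,1]$, such that the real part of $H(z)=\int\vartheta(t)(z-t)^{-1}dt$ extends continuously to the sphere and
\[
|\re H-\chi+\mu|\le\eta\ \text{ on }[-1,1],\qquad-\eta\le H\le\chi-\mu+\eta\ \text{ on }\R\setminus[-1,1].
\]
\end{lem}
\begin{proof}
Let $\chi^*$ solve the Dirichlet problem in the complement of $[-1,1]$ in the sphere, with boundary values $\chi-\mu$. Since $\chi$ is even, for real $|x|>1$
\[
\chi^*(x)=\int(\chi(t)-\mu)\frac{|x|\sqrt{x^2-1}}{x^2-t^2}\,\omega_1(dt).
\]
The kernel is a probability density with respect to $\omega_1$, and like $\chi$ it is non-decreasing in $|t|$. By Chebyshev's association inequality, $0\le\chi^*(x)\le\chi(1)-\mu$. It therefore suffices to approximate $\chi^*$ uniformly by $\re H$.

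Let $\sum_{j\ge1}\alpha_j\cos j\theta$ be a Fej\'er mean of $\chi(\cos\theta)-\mu$ with uniform error at most $\eta/2$, and let $H_0=\sum_j\alpha_j\zeta^j$. By the maximum principle, $|\re H_0-\chi^*|\le\eta/2$ everywhere. The classical identity $\zeta(z)^j=\frac1\pi\int_{-1}^1\sin(j\arccos t)(z-t)^{-1}dt$ represents $H_0$ in the required form, with a continuous density $\vartheta_0$ supported in $[-1,1]$.

Let $\phi$ be a smooth probability density supported in $[-\delta,\delta]$, and set $\vartheta(t)=(\vartheta_0*\phi)((1+\delta)t)$. Then $H(z)=\int H_0((1+\delta)z-t)\phi(t)dt$. As $\re H_0$ is continuous on the sphere, so is $\re H$, and $|\re H-\re H_0|\le\eta/2$ for small $\delta$.
\end{proof}

\begin{lem}\label{l:crude}
For $m\ge2$ and $\phi\in\cT_m$ we have $\nm\phi^2\le e^{Cm\log m}\int_{-x_0}^{x_0}|F\phi|^2S$.
\end{lem}
\begin{proof}
Let $q=DR_\phi\in\cP_{2m}$. On $[-x_0,x_0]$ we have $S\ge1/(2d)$ and $|D(x)|\le|x|(m!)^2$, so that $|F\phi|\ge\frac2\pi(m!)^{-2}|q|$. On the other hand $|\phi_j|=|q(j)/D'(j)|\le(m!)^{-2}|q(j)|$. The Legendre polynomial of degree $r$ is bounded by $\max(1,2|x|)^r$ on $\R$. Expanding $q$ in the Legendre polynomials of $[-x_0,x_0]$ therefore gives $|q(j)|\le(Cm)^N\nm q_{L^2(-x_0,x_0)}$ for $|j|\le m$, and the claim follows.
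\end{proof}

\end{document}
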